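# Optimal scenario rates for mixed-integer two-stage stochastic programs with k random price factors

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the worst-case exponent with which the expected recourse of a mixed-integer two-stage stochastic program can be approximated by $n$ scenarios, uniformly in the first-stage decision. The models have a fixed rational recourse matrix, a fixed technology matrix, a compact first-stage set and finite recourse costs. Costs and right-hand sides are random with moments of all orders. The exponent is $\alpha_k=\min\{1,\frac12+\frac{3}{2k+2}\}$, where $k$ is the number of random factors in the costs of the continuous second-stage variables. All other dimensions affect only the constants. An unbiased equal-weight rule adapted to the model has root mean square error $O(n^{-\alpha_k+\delta})$ for every $\delta>0$, without assumptions on densities or effective dimension. For each $k$ there are a model and a distribution for which no choice of scenarios and probabilities gives a larger exponent. The exponent 1 can thus be guaranteed if and only if $k\le2$. This threshold stays the same if only normal distributions are admitted.

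## 1 Introduction

In a two-stage stochastic program a decision $x$ is fixed before a random vector $\xi\in\mathbb R^d$ is observed, and a corrective decision is taken afterwards. If the latter has integer components, its optimal cost is in general discontinuous. To solve such a program one replaces the distribution of $\xi$ by $n$ scenarios. Each scenario adds a copy of the integer variables, so $n$ should be small. The standard choice is Monte Carlo (MC) sampling [9], with an error of order $n^{-1/2}$.

Leövey and Römisch [11, 12] studied whether randomized Quasi-Monte Carlo (QMC) methods can replace $N$ MC scenarios by about $\sqrt N$. They observed rates close to $n^{-1}$ in an electricity model with $d=200$. Their estimate [11, Theorem 3] has the form $Cn^{-1+\delta}+a_n$ and gives no rate for $a_n$. It requires finitely many integer decisions, a product density, a geometric condition and effective dimension at most two. General results for discontinuous integrands [7] improve the MC exponent by an amount of order $1/d$. The problem of finding the best scenarios for a given model was formulated by Henrion and Römisch [8].

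We show that the attainable rate is governed by the number $k$ of random factors in the costs of the *continuous* second-stage variables. We call $k$ the price dimension and set

$$\alpha_k=\min\Big\{1,\ \frac12+\frac{3}{2k+2}\Big\}.\tag{1}$$

We assume a fixed rational recourse matrix, a fixed technology matrix, a compact first-stage set, finite recourse costs and sufficiently many moments. Then a randomized rule adapted to the model has uniform error $O(n^{-\alpha_k+\delta})$ (Section 5). If the prices are only close to a $k$-factor model, one adds a term of order $\tau_k\sqrt{\log n/n}$, where $\tau_k^2$ is the price variance outside the first $k$ principal components. In Section 6 we construct for each $k$ a model and a distribution showing that $\alpha_k$ cannot be increased. For $k\ge3$ the same model has error at least of order $n^{-16/17}$ under every nondegenerate normal distribution. Section 7 returns to the electricity model.

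The closest earlier results come from geometric discrepancy theory. The optimal order for approximating averages of functions $|\langle x,\xi\rangle|$ on the $D$-dimensional sphere is $n^{-1/2-3/(2D)}$, by work of Bourgain, Lindenstrauss and Milman [4], Matoušek [14] and Siegel [18]. With $D=k+1$ this corresponds to a choice between two recourse decisions. Polyhedra with fixed normals admit errors $n^{-1}$ up to logarithms under arbitrary measures [1, 17], which is close to our case $k=0$. A general recourse function, however, is a minimum over many decisions, each with its own random offset and random feasibility region. Our main step (Section 4) shows that the offsets together cost only one dimension, and the feasibility regions only logarithms.

We use factorization norms [15], their connection with range searching [10], and the idea of multilevel partition trees [13]. The rule repeatedly halves a larger sample, as in [1, 3, 6]. The lower bounds use a positivity argument of Cassels and Montgomery [16] and an entropy count of the kind applied to the star discrepancy by Ullrich [19].

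## 2 Mixed-integer two-stage models and their price dimension

Let $P$ be a probability measure on a closed set $\Xi\subseteq\mathbb R^d$. We study the program

$$\inf\Big\{\langle c,x\rangle+\int_\Xi f(x,\xi)P(d\xi):x\in X\Big\},\qquad f(x,\xi)=\Phi(q(\xi),h(\xi)-Vx),\tag{2}$$

where

$$\Phi(u,t)=\inf\{\langle u,y\rangle: W_1y_1+W_2y_2\le t,\ y=(y_1,y_2)\in\mathbb R^{m_1}\times\mathbb Z^{m_2}\}.\tag{3}$$

The matrices $W=(W_1,W_2)$ and $V$ have $r$ rows, and $q=(q_1,q_2)$ and $h$ are affine. We assume:

**(A1)** $W$ is rational.

**(A2)** $X\subset\mathbb R^m$ is nonempty and compact.

**(A3)** Problem (3) is feasible for $t=h(\xi)-Vx$ whenever $(x,\xi)\in X\times\Xi$.

**(A4)** For each $\xi\in\Xi$ there is a vector $v\le0$ with $W^\top v=q(\xi)$.

The integer variables need not be bounded. The *price dimension* of the model is the dimension of the affine hull of $q_1(\Xi)$. Randomness in $h$ and $q_2$ does not contribute to it.

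For probability measures $P,Q$ on $\Xi$ with finite second moments we use the distance (see [8])

$$e(P,Q)=\sup_{x\in X}\Big|\int_\Xi f(x,\xi)(P-Q)(d\xi)\Big|.$$

Replacing $P$ by $Q$ changes the value of (2) by at most $e(P,Q)$, and every solution of the new program is $2e(P,Q)$-optimal for (2). By considering singletons one sees that $e(P,Q)$ equals the worst error in the optimal value over all nonempty closed feasible sets $X'\subseteq X$.

Throughout, $\|\cdot\|$ is the Euclidean norm, and constants $C$ may change from line to line. We start with a proximity property in the spirit of [5].

**Lemma 1.** *Assume (A1). Let $\bar y$ solve the linear relaxation of (3) for $(u,t)$, and let $y'$ be feasible for (3) with right-hand side $t'$. Then some $y''$ is feasible for (3) with right-hand side $t'$ and satisfies*

$$\langle u,y''\rangle\le\langle u,y'\rangle,\qquad\|y''-\bar y\|\le C(1+\|t'-t\|),$$

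*where $C$ depends only on $W$.*

*Proof.* The subspace $\{(z,\sigma,\tau):Wz+\sigma=\tau\}$ meets each closed orthant in a cone generated by finitely many integer vectors, which we fix. With the slacks $s=t-W\bar y$ and $s'=t'-Wy'$ we can write

$$(y'-\bar y,\ s'-s,\ t'-t)=\sum_i\lambda_i(z^i,\sigma^i,\tau^i),\qquad\lambda_i\ge0,$$

using the generators of one orthant. There is no cancellation in this sum, so $\lambda_i\le\|t'-t\|$ whenever $\tau^i\ne0$.

Let $(z,\sigma,0)=\sum_{\tau^i=0}\lfloor\lambda_i\rfloor(z^i,\sigma^i,0)$. Each component of $\sigma$ lies between $0$ and the corresponding component of $s'-s$. Hence $s+\sigma\ge0$ and $s'-\sigma\ge0$. The first inequality makes $\bar y+z$ feasible for the relaxation, so $\langle u,z\rangle\ge0$. The second makes $y''=y'-z$ feasible for (3) with right-hand side $t'$, since $z$ is integer. Finally, $y''-\bar y$ is a combination of the $z^i$ with coefficients in $[0,1+\|t'-t\|]$. □

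**Proposition 1.** *Assume (A1)–(A4). There are $J\in\mathbb N$, matrices $D_j,H_j$ and Borel functions $b_j:\Xi\to\mathbb R$, $h_j:\Xi\to\mathbb R^r$ with $|b_j(\xi)|\le C(1+\|\xi\|)^2$ such that on $X\times\Xi$*

$$f(x,\xi)=\min\{b_j(\xi)+\langle q_1(\xi),D_jx\rangle:\ 1\le j\le J,\ H_jx\le h_j(\xi)\}.\tag{4}$$

*Proof.* A solvable linear program with constraints $W'y\le t$ has an optimal face of the form $\{y:W'_Iy=t_I\}$, where $I$ is a set of rows. Using the pseudoinverse of $W'_I$, we obtain a solution $Dt$ with $D$ in a finite set $\mathcal D(W')$ of matrices.

Fix $x^0\in X$. By (A3) and (A4) the relaxation for $(q(\xi),h(\xi)-Vx^0)$ is solvable. Taking the first suitable $D\in\mathcal D(W)$ gives a Borel solution $\bar y(\xi)$ with $\|\bar y(\xi)\|\le C(1+\|\xi\|)$. By Lemma 1 and (A2) there is a finite set $Z\subset\mathbb Z^{m_2}$, independent of $(x,\xi)$, such that the restriction $y_2\in\lfloor\bar y_2(\xi)\rfloor+Z$ does not change $f(x,\xi)$.

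For fixed $y_2$ the remaining linear program is infeasible or solvable. It therefore suffices to compare the candidates $j=(z,D)\in Z\times\mathcal D(W_1)$ given by

$$y_2^j=\lfloor\bar y_2(\xi)\rfloor+z,\qquad y_1^j=D(t_j-Vx),\qquad\text{where } t_j=h(\xi)-W_2y_2^j .$$

Their costs and feasibility conditions are those in (4), with

$$b_j=\langle q_1,Dt_j\rangle+\langle q_2,y_2^j\rangle,\quad D_j=-DV,\quad H_j=(I-W_1D)V,\quad h_j=(I-W_1D)t_j.\qquad\square$$

*Remark 1.* We do not use the decomposition of $\Phi$ into bilinear pieces on polyhedra stated in [11, Proposition 1]. It can fail when continuous costs vary. For $|t|\le1$ one has

$$\min\{uy-z:\ |y|\le z,\ |y-t|\le1-z,\ y\in\mathbb R,\ z\in\mathbb Z\}=\min\{0,ut-1\},$$

with a kink along a hyperbola. Such couplings between prices and decisions are the reason why (1) depends on $k$.

## 3 Factorization norms and partitions

By a matrix we mean a real function $A(x,i)$, where the row index $x$ runs through an arbitrary set and the column index $i$ through a set of $N$ elements. Its factorization norm is

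$$\gamma(A)=\inf\Big\{\sup_x\|u_x\|\,\max_i\|w_i\|:\ A(x,i)=\langle u_x,w_i\rangle\Big\},$$

with vectors in any Euclidean space. We put $L=5+2\log_2N$ and recall four properties (cf. [15]).

**(N1)** $\gamma$ is subadditive and absolutely homogeneous. It does not increase on passing to a submatrix or on adding zero rows or columns. Moreover, $\gamma(A)^2\le\sup_x\sum_iA(x,i)^2$.

**(N2)** The entrywise product satisfies $\gamma(AA')\le\gamma(A)\gamma(A')$.

**(N3)** Let the columns be partitioned into classes, each giving a submatrix of norm at most $g$. If every row is nonzero on at most $p$ classes, then $\gamma(A)\le g\sqrt p$.

**(N4)** Let $\beta(i)$ be real numbers. If every row of $A$ is a monotone function of $\beta(i)$ with values in $[-\tau,\tau]$, then $\gamma(A)\le\tau L$.

Subadditivity and (N3) follow from direct sums, (N2) from tensor products, and the last part of (N1) by choosing the $w_i$ orthonormal.

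For (N4), order the columns by $\beta$ and let $w_i$ be the indicator vector of the dyadic intervals containing $i$. There are at most $2+\log_2N$ of these. Every initial or final segment is a disjoint union of at most $2+\log_2N$ dyadic intervals. Finally, every row equals $-\tau$ plus $2\tau$ times a convex combination of indicators of such segments.

In particular, the indicator of $a(x)\le\beta(i)$ has norm at most $L$. The same holds for the strict and the reversed inequalities. We call these matrices *comparisons*.

**Lemma 2.** *Let $M$ and $M'$ each be a minimum of at most $J$ matrices of the form $a(x)+b(i)$. If $|M-M'|\le\tau$ everywhere, then $\gamma(M-M')\le J^2L^{2J}\tau$.*

*Proof.* Write $M=\min_jM_j$ and $M'=\min_lM'_l$. Let $E_j$ indicate that $j$ is the first index attaining the minimum in $M$, and define $E'_l$ likewise. Each is a product of at most $J-1$ comparisons. With $T(z)=\max\{-\tau,\min\{z,\tau\}\}$ we have

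$$M-M'=\sum_{j,l}E_jE'_l\,T(M_j-M'_l).$$

The last factor has norm at most $\tau L$ by (N4). Now apply (N1) and (N2). □

We say that a hyperplane *cuts* a set if the set has points strictly on both sides of it. Matoušek's partition theorem [13] gives the following. Let $S'\subset\mathbb R^{k+1}$ be finite, $k\ge1$, and let $2\le\nu<|S'|$ be an integer. Then $S'$ can be partitioned into classes of between $\nu$ and $2\nu$ points such that every hyperplane cuts at most $C(k)(|S'|/\nu)^{k/(k+1)}$ classes.

We need classes that are also small in the first $k$ coordinates. All cubes below are closed and axis-parallel.

**Lemma 3.** *Let $k\ge1$ and $s\ge2$ be integers, and put $\varrho=s^{k+1}$. Let $K\subset\mathbb R^k$ be a cube of side $\eta$, and let $S\subset K\times\mathbb R$ have $N\ge2\varrho^2$ points. Then $S$ has a partition into at most $C_1\varrho\log s$ classes, with $C_1=C_1(k)$, such that*

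*(a) each class has at most $2N/\varrho$ points and lies in $K'\times\mathbb R$ for a cube $K'\subset K$ of side $\eta/s$;*

*(b) every hyperplane cuts at most $C_1s^k\log s$ classes.*

*Proof.* Divide $K$ into $s^k$ equal subcubes. This uses fewer than $ks$ grid hyperplanes in $\mathbb R^{k+1}$. Start with $S'=S$ and perform the following round as long as $|S'|>N/\varrho$.

The partition theorem with $\nu=\lfloor|S'|/\varrho\rfloor$ gives at most $2\varrho$ classes of size at most $2|S'|/\varrho$. Every hyperplane cuts at most $C_0s^k$ of them, for some integer $C_0=C_0(k)$. Hence at most $\varrho/4$ classes are cut by more than $4kC_0$ grid hyperplanes. Their union has at most $|S'|/2$ points and becomes the new $S'$. Every other class can be split into at most $(4kC_0+1)^k$ pieces, each lying over one subcube. These pieces are put into the final partition.

After at most $\lceil\log_2\varrho\rceil$ rounds, no more than $N/\varrho$ points remain. We split them by subcubes into at most $s^k$ classes. A piece can be cut only if the class it came from is cut. Summing over the rounds proves the lemma. □

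## 4 Factorization norms of mixed-integer two-stage integrands

We first leave out the feasibility conditions in (4). The exponent in the next result does not depend on $J$, and no bounds on the offsets $a_j,b_j$ are needed.

**Proposition 2.** *Let $k\ge2$, $J\ge1$ and $\varepsilon>0$. Let $p_0,\dots,p_N$ lie in a cube of side $\eta$ in $\mathbb R^k$, and let*

$$F=\min_{1\le j\le J}\ell_j,\qquad\ell_j(x,i)=a_j(x)+b_j(i)+\langle g_j(x),p_i\rangle\quad(1\le i\le N),$$

*where $\|g_j(x)\|_1\le1$. Let $F^0$ be obtained from $F$ by replacing every $p_i$ with $p_0$. Then*

$$\gamma(F-F^0)\le C(k,J,\varepsilon)\,\eta\,N^{1-\alpha_k+\varepsilon}.$$

*Proof.* Put $\theta=1-\alpha_k+\varepsilon=\frac{k-2}{2k+2}+\varepsilon$. Let $\Gamma_J(N)$ be the supremum of $\gamma(F-F^0)/\eta$ over all such data with at most $N$ columns. Since $|F-F^0|\le\eta$, we have $\Gamma_J(N)\le\sqrt N$. For $J=1$ the matrix is $\langle g_1(x),p_i-p_0\rangle$, so $\Gamma_1(N)\le\sqrt k$. We proceed by induction on $J$.

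Choose $s=s(k,\varepsilon)$ so large that, with $\varrho=s^{k+1}$,

$$\frac{(C_1s^k\log s)^{1/2}}{s}\Big(\frac2\varrho\Big)^{\theta}=2^\theta(C_1\log s)^{1/2}s^{-(k+1)\varepsilon}\le\frac12.\tag{5}$$

Consider data with $J\ge2$ and $N\ge2\varrho^2$ columns. A small perturbation of the $p_i$ changes $F$ uniformly little. By (N1) we may therefore assume that the $p_i$ are distinct. Apply Lemma 3 to the points $(p_i,\,b_1(i)-b_2(i))$.

For a fixed row $x$, the difference $\ell_1-\ell_2$ is a nonconstant affine function of these points. Hence it takes both strict signs on at most $C_1s^k\log s$ classes. For each class $G$ we divide the rows into three disjoint sets:

- For $x\in R_G$, the difference $\ell_1-\ell_2$ takes both strict signs on $G$.
- For $x\in R'_G$, we have $\ell_1\le\ell_2$ on $G$.
- For $x\in R''_G$, we have $\ell_2\le\ell_1$ on $G$.

On $R_G\times G$ let $F^G$ be obtained by replacing every $p_i$ with the centre of the subcube belonging to $G$, and write

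$$F-F^0=(F-F^G)+(F^G-F^0).$$

The first term has norm at most $(\eta/s)\Gamma_J(2N/\varrho)$. The second has entries bounded by $\eta$, so its norm is at most $J^2L^{2J}\eta$ by Lemma 2.

On $R'_G\times G$ we have $F=\tilde F:=\min_{j\ne2}\ell_j$, and we write

$$F-F^0=(\tilde F-\tilde F^0)+(\tilde F^0-F^0).$$

The first term has norm at most $\eta\Gamma_{J-1}(N)$. The identity itself shows that the second is bounded by $2\eta$ on this submatrix. By Lemma 2 its norm is at most $2J^2L^{2J}\eta$. The submatrix $R''_G\times G$ is treated in the same way.

We combine the terms $F-F^G$ by (N3). The number of all other terms is bounded in terms of $k$ and $\varepsilon$, and we combine them by subadditivity. This gives

$$\frac{\gamma(F-F^0)}{\eta}\le\frac{(C_1s^k\log s)^{1/2}}{s}\,\Gamma_J(2N/\varrho)+C\big(\Gamma_{J-1}(N)+L^{2J}\big).$$

By the induction hypothesis the last term is at most $C'N^\theta$. Using (5), induction on $N$ now yields $\Gamma_J(N)\le\max\{2C',\sqrt2\varrho\}N^\theta$. The cases $N<2\varrho^2$ are covered by $\Gamma_J(N)\le\sqrt N$. □

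**Theorem 1.** *Assume (A1)–(A4) and let $\varepsilon>0$. Let $\xi^0\in\mathbb R^d$ and $\xi^1,\dots,\xi^N\in\Xi$ have norms at most $\Lambda$, where $\Lambda\ge1$. Let $E\subseteq\mathbb R^{m_1}$ be a $k$-dimensional affine subspace containing $q_1(\xi^0)$. Then the matrix $A(x,i)=f(x,\xi^i)$, $x\in X$, $1\le i\le N$, satisfies*

$$\gamma(A)\le C\Lambda^2N^{1-\alpha_k+\varepsilon}+C\Big(\sum_{i=1}^N\operatorname{dist}(q_1(\xi^i),E)^2\Big)^{1/2},$$

*where $C$ depends only on $\varepsilon$ and on $W,V,X,q,h$.*

*Proof.* Write the orthogonal projection of $q_1(\xi^i)$ onto $E$ as $q_1(\xi^0)+Up_i$, where $U$ has $k$ orthonormal columns. Then $p_0=0$ and $\|p_i\|\le C\Lambda$. Put

$$\ell_j(x,i)=\langle q_1(\xi^0),D_jx\rangle+b_j(\xi^i)+\langle U^\top D_jx,p_i\rangle,$$

and let $\tilde A(x,i)$ be the minimum of $\ell_j(x,i)$ over all $j$ with $H_jx\le h_j(\xi^i)$. By (4),

$$|A(x,i)-\tilde A(x,i)|\le C\operatorname{dist}(q_1(\xi^i),E).$$

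Thus (N1) bounds $\gamma(A-\tilde A)$ by the second term of the assertion.

For nonempty $I\subseteq\{1,\dots,J\}$ let $F_I=\min_{j\in I}\ell_j$. The vectors $U^\top D_jx$ are bounded. After rescaling, Proposition 2 applies to $F_I$ with $\eta=C\Lambda$. If $k<2$, we add zero coordinates and use $\alpha_k=\alpha_2$. Moreover $|F_I^0|\le C\Lambda^2$, so Lemma 2 applies to $F_I^0$ with $M'=0$. Together these bounds give

$$\gamma(F_I)\le C\Lambda^2N^{1-\alpha_k+\varepsilon/2}.$$

The indicator $\chi_j$ of $H_jx\le h_j(\xi^i)$ is a product of $r$ comparisons, and

$$\tilde A=\sum_{I\neq\emptyset}F_I\prod_{j\in I}\chi_j\prod_{j\notin I}(1-\chi_j).$$

Hence $\gamma(\tilde A)\le2^J(1+L^r)^J\max_I\gamma(F_I)$, which proves the theorem. □

## 5 Error analysis of a randomized equal-weight rule

Given vectors $z_1,\dots,z_N$ of norm at most one, the Gram–Schmidt walk [2, Theorem 1.3] produces random signs $\sigma_i$ with

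$$\mathbb E\exp\Big\langle u,\sum_i\sigma_iz_i\Big\rangle\le\exp(20\|u\|^2)\quad\text{for all }u.\tag{6}$$

We multiply all signs by one further independent uniform sign. This preserves (6) and makes each $\sigma_i$ uniform.

For $n\ge2$ choose $N_0$ with $n^2\le N_0<2n^2$ such that $N_0/n$ is a power of two. Draw $N_0$ independent samples from $P$ and repeat the following step until $n$ points remain.

*Halving step.* Let $\xi^1,\dots,\xi^{2N}$ be the current points and $A(x,i)=f(x,\xi^i)$. Choose a factorization $A(x,i)=\langle u_x,w_i\rangle$ with $\|w_i\|<1$ and $\sup_x\|u_x\|<\gamma(A)+1$. Apply the walk to $z_i=(w_{2i-1}-w_{2i})/2$. Keep $\xi^{2i-1}$ if $\sigma_i=1$, and keep $\xi^{2i}$ otherwise.

Let $Q_n$ give weight $1/n$ to each remaining point.

As to measurability, a small perturbation shows that the $w_i$ can be taken to be a rational basis of $\mathbb R^{2N}$. We take the first admissible basis in a fixed enumeration. Suprema of Borel functions over $X$ are universally measurable, so all expectations below are defined.

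Let $\lambda_1\ge\dots\ge\lambda_{m_1}$ be the eigenvalues of the covariance matrix of $q_1(\xi)$, and put $\tau_k^2=\sum_{j>k}\lambda_j$.

**Theorem 2.** *Assume (A1)–(A4), let $\delta\in(0,\frac12]$ and suppose that $\int\|\xi\|^{8/\delta}P(d\xi)\le M$. Then $Q_n$ is unbiased for every $P$-integrable function. For all $n\ge2$ and all integers $k\ge0$,*

$$\big(\mathbb E\,e(P,Q_n)^2\big)^{1/2}\le C\Big(n^{-\alpha_k+\delta}+\tau_k\sqrt{\frac{\log n}{n}}\Big),\tag{7}$$

*where $C$ depends only on $\delta$, $M$ and $W,V,X,q,h$. If the price dimension is at most $k$, then $\tau_k=0$.*

*Proof.* In each step every point is kept with conditional probability $\frac12$. Hence all intermediate rules are unbiased.

We may assume $k\le m_1$. Let $\xi^0$ be the mean of $P$. Let $E$ pass through $q_1(\xi^0)$ in the directions of the $k$ leading eigenvectors. Unbiasedness shows that the $2N$ points entering a halving step satisfy

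$$\mathbb E\sum_{i=1}^{2N}\operatorname{dist}(q_1(\xi^i),E)^2=2N\tau_k^2.\tag{8}$$

For later symmetrization we draw an independent copy of the initial sample. Let $\Lambda$ be $1+\|\xi^0\|$ plus the largest norm occurring in the two samples. With $p=8/\delta$ we have $\mathbb E\Lambda^p\le CN_0$, and therefore

$$(\mathbb E\Lambda^4)^{1/2}\le CN_0^{2/p}\le Cn^{\delta/2}.\tag{9}$$

We need a maximal inequality. Fix $2N$ points of $\Xi$ of norm at most $\Lambda$, where $N\ge2$, and let $\sigma_i$ be random signs. Suppose that

$$Z(x)=\frac1N\sum_{i=1}^N\sigma_i\big(f(x,\xi^{2i-1})-f(x,\xi^{2i})\big)$$

satisfies $\mathbb Ee^{tZ(x)}\le e^{s^2t^2}$ for all $t\in\mathbb R$ and $x\in X$. We claim that

$$\big(\mathbb E\sup_{x\in X}Z(x)^2\big)^{1/2}\le C\big(s\sqrt{\log N}+\Lambda/N\big).\tag{10}$$

The $2NJr$ linear inequalities in the systems $H_jx\le h_j(\xi^i)$ have at most $CN^m$ truth patterns as $x$ varies. Refining by a grid of mesh $1/N$ divides $X$ into at most $CN^{2m}$ cells. By (4), each $f(\cdot,\xi^i)$ varies by at most $C\Lambda/N$ on a cell. Choose one point in each cell. The usual bound for the maximum of finitely many subgaussian variables then gives (10).

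Consider first the initial sample. By symmetrization, its uniform error has root mean square at most that of $\sup_x|Z(x)|$, where $N=N_0$, each sample point is paired with its copy, and the signs are independent and uniform. Since $|f(x,\xi^i)|\le C\Lambda^2$, Hoeffding's lemma allows $s=C\Lambda^2N_0^{-1/2}$, conditionally on the samples. By (9) and (10) the contribution is at most $Cn^{-1+\delta/2}\sqrt{\log n}$.

A halving step from $2N$ to $N$ points changes the average of $f(x,\cdot)$ by

$$\frac{Z(x)}2=\frac1N\Big\langle u_x,\sum_i\sigma_iz_i\Big\rangle.$$

By (6) we may use (10), conditionally on the past, with $s=C(\gamma(A)+1)/N$. We insert Theorem 1 with $\varepsilon=\delta/4$ and take expectations using (8) and (9). The uniform change caused by this step has root mean square at most

$$C\sqrt{\log N}\,\big(n^{\delta/2}N^{-\alpha_k+\delta/4}+\tau_kN^{-1/2}\big).$$

Summing over $N=n,2n,4n,\dots$ by Minkowski's inequality proves (7). □

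The supremum over $x$ in (7) is inside the expectation. Thus (7) also bounds the root mean square error of the optimal value and, up to a factor 2, the optimality gap of the computed decision.

## 6 Lower bounds for arbitrary scenario sets

An *$n$-point rule* is a deterministic or random probability measure $Q$ with at most $n$ atoms. It may depend on $P$ and on the model in any way. We bound from below the quantity

$$\bar e(P,Q)=\sup_{x\in X}\Big(\mathbb E\Big|\int f(x,\xi)(P-Q)(d\xi)\Big|^2\Big)^{1/2}\le\big(\mathbb E\,e(P,Q)^2\big)^{1/2}.$$

Put

$$\beta_0=\beta_1=\beta_2=1,\qquad\beta_3=\frac{16}{17},\qquad\beta_4=\frac67,\qquad\beta_k=\frac12+\frac3{2k}\quad(k\ge5).$$

**Theorem 3.** *For each $k\ge0$ there is a model with $\Xi=\mathbb R^{k+1}$ and price dimension $k$ that satisfies (A1)–(A4) and has the following properties.*

*(a) Let $P$ have a bounded density and finite second moments, and let $P([-1,1]^{k+1})>0$. Then there is $\kappa>0$ such that $\bar e(P,Q)\ge\kappa n^{-\beta_k}$ for all $n$ and all $n$-point rules $Q$.*

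*(b) There are $\kappa>0$ and a distribution $P$ with a positive continuous density and moments of all orders such that $\bar e(P,Q)\ge\kappa n^{-\alpha_k}(\log n)^{-4}$ for all $n\ge2$ and all $n$-point rules $Q$.*

We first describe the model. Let $d=k+1$, $\xi=(\xi',\xi_d)$, $B=[-1,1]^d$, $A=d+1$ and $K=2A$. The first-stage decision is

$$x=(v,a,s,t)\in X=[-1,1]^k\times[-A,A]\times\{0,1\}\times[-A,A].$$

The second stage has continuous variables $y\in\mathbb R^k$, $y_0\in\mathbb R$ and integer variables $z,z',w,u_1^\pm,\dots,u_d^\pm$. It minimizes

$$\langle\xi',y\rangle-y_0+\xi_dz'+Kw+K\sum_{i=1}^d\big((1-\xi_i)u_i^++(1+\xi_i)u_i^-\big)$$

subject to

$$\begin{gathered}
\|(y,y_0,z')\|_\infty\le Az,\qquad\|(y,y_0,z')-(v,a,s)\|_\infty\le A(1-z),\qquad0\le u_i^\pm\le1-z,\\
w\ge0,\qquad w\ge\|\xi\|_\infty-2+z,\qquad w\ge\xi_d-t-1+z.
\end{gathered}$$

These are linear constraints with integer coefficients, and they force $z\in\{0,1\}$. The program is always feasible and its relaxation is bounded below. So (A1)–(A4) hold. Since $q_1(\xi)=(\xi',-1)$, the price dimension is $k$.

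To compute $f$, put

$$\ell=\langle v,\xi'\rangle+s\xi_d-a,\qquad\phi=\big\lceil\max\{0,\|\xi\|_\infty-1,\xi_d-t\}\big\rceil,\qquad\psi=\sum_i(|\xi_i|-1)_+ .$$

For $z=1$ the optimal cost is $\ell+K\phi$. For $z=0$ it is $g(t,\xi)=K(\phi-1)_+-K\psi$. If $\phi=0$, then $g=0$. If $\phi\ge1$, then $z=0$ is optimal, because $|\ell|\le d+A+\psi\le K+K\psi$. Hence

$$f(x,\xi)=g(t,\xi)-\mathbb 1\{\xi\in B,\ \xi_d\le t\}\,(a-\langle v,\xi'\rangle-s\xi_d)_+ .\tag{11}$$

For a finite signed measure $\mu$ on $B$ define

$$G_\mu(x)=\int_B\mathbb 1\{\xi_d\le t\}(a-\langle v,\xi'\rangle-s\xi_d)_+\,\mu(d\xi),\qquad\hat\mu(\omega)=\int_Be^{\mathrm i\langle\omega,\xi\rangle}\mu(d\xi).$$

Let $\|\cdot\|_X$ be the $L_2$-norm for the uniform distribution on $X$. Since $g(t,\xi)=f((0,0,0,t),\xi)$, formula (11) gives

$$\mathbb E\|G_\mu\|_X^2\le4\,\bar e(P,Q)^2\qquad\text{for }\mu=(P-Q)|_B.\tag{12}$$

It therefore suffices to bound $\|G_\mu\|_X$ from below for deterministic rules.

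**Lemma 4.** *For $R,S\ge1$ and $C=C(k)$ we have $|\mu(B)|\le C\|G_\mu\|_X$ and*

$$\int_{\|\omega'\|_\infty\le R,\ |\omega_d|\le S}|\hat\mu(\omega)|^2d\omega\le CR^{k+3}S^2\|G_\mu\|_X^2,\tag{13}$$

$$\int_{\|\omega'\|_\infty\le|\omega_d|\le R}|\hat\mu(\omega)|^2|\omega_d|^{-k}d\omega\le CR^4\|G_\mu\|_X^2.\tag{14}$$

*Proof.* Fix a smooth function $\chi$ with support in $(-A,A)$ that equals 1 on $[-d,d]$, and put $\chi_\tau(a)=\chi(a)e^{\mathrm i\tau a}$. For $|p|\le d$, integration by parts gives

$$e^{\mathrm i\tau p}=\int\chi_\tau''(a)(a-p)_+\,da=-\int\chi_\tau'(t)\mathbb 1\{p\le t\}\,dt.$$

Consequently, for $v\in[-1,1]^k$,

$$\hat\mu(\tau v,\tau)=\int\chi_\tau''(a)G_\mu(v,a,1,t)\,da\qquad(1\le t\le A),$$

$$\hat\mu(\tau v,\sigma)=-\iint\chi_\tau''(a)\chi_\sigma'(t)G_\mu(v,a,0,t)\,da\,dt.$$

The first identity with $\tau=0$ yields the bound for $\mu(B)$.

We have $\chi_\tau''=(\chi''+2\mathrm i\tau\chi'-\tau^2\chi)e^{\mathrm i\tau a}$. So the first identity and Plancherel's theorem give

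$$\int_{-R}^R|\hat\mu(\tau v,\tau)|^2d\tau\le CR^4\int_{-A}^A G_\mu(v,a,1,t)^2da.$$

Integrating over $v$ and $t\in[1,A]$ and substituting $\omega'=\tau v$ proves (14).

In the same way the second identity gives

$$\int_{[-1,1]^k}\int_R^{2R}\int_{-S}^S|\hat\mu(\tau v,\sigma)|^2\,d\sigma\,d\tau\,dv\le CR^4S^2\|G_\mu\|_X^2.$$

The left-hand side is at least $R(2R)^{-k}$ times the integral in (13). □

*Proof of Theorem 3.* (a) Let $\nu=Q|_B$ have atoms $\xi^j$ with weights $\nu_j$, and let $\mu=P|_B-\nu$. If $\nu(B)<P(B)/2$, the first bound of Lemma 4 proves the claim. So assume $\nu(B)\ge P(B)/2$.

Let $\Pi\subset\mathbb R^d$ be a convex body symmetric about the origin, with volume $|\Pi|$. The function $\varphi=|\Pi/2|^{-1}\mathbb 1_{\Pi/2}*\mathbb 1_{\Pi/2}$ satisfies $\varphi\le\mathbb 1_\Pi$, $\hat\varphi\ge0$ and $\hat\varphi(0)=2^{-d}|\Pi|$. Hence

$$\int_\Pi|\hat\nu|^2\ge\sum_{j,l}\nu_j\nu_l\,\hat\varphi(\xi^j-\xi^l)\ge2^{-d}|\Pi|\sum_j\nu_j^2\ge\frac{|\Pi|\,P(B)^2}{2^{d+2}\,n}.$$

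The Fourier transform of $P|_B$ is square integrable. So there is $C_2=C_2(P)\ge1$ such that, with $N=C_2n$,

$$\int_\Pi|\hat\mu|^2\ge1\qquad\text{whenever }|\Pi|\ge N.\tag{15}$$

We use (15) three times. First, (13) with $R=1$, $S=N$ gives $\|G_\mu\|_X\ge\kappa n^{-1}$. Second, for $k\ge1$, (13) with $R=N^{1/k}$, $S=1$ gives $\|G_\mu\|_X\ge\kappa n^{-1/2-3/(2k)}$.

Third, let $R=N^{5/(4k+5)}$ and $S=R^{4/5}$, so that $RS^k=N$. We average (15) over the bodies

$$\Pi_v=\{\omega:\ |\omega_d|\le R,\ \|\omega'-\omega_dv\|_\infty\le S\},\qquad v\in[-\tfrac12,\tfrac12]^k.$$

Points of $\Pi_v$ with $|\omega_d|\le2S$ satisfy $\|\omega'\|_\infty\le2S$, and we apply (13) to them. Every other point of $\Pi_v$ satisfies $\|\omega'\|_\infty\le|\omega_d|$. It lies in $\Pi_v$ for a set of $v$ of volume at most $(2S/|\omega_d|)^k$, so we can apply (14). The result is

$$1\le C(S^{k+5}+S^kR^4)\|G_\mu\|_X^2=2CNR^3\|G_\mu\|_X^2.$$

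Thus $\|G_\mu\|_X\ge\kappa n^{-1/2-15/(8k+10)}$. The smallest of the three exponents is $\beta_k$.

(b) For $k\le2$ we use (a) with the standard normal distribution. Let $k\ge3$ and $\Omega=[-\pi,\pi]^k\times[\pi,3\pi]$. Choose a smooth function $\zeta_0\ge0$ whose support lies in $(0,1)^d$ and is so small that $\hat\zeta_0$ has no zero on $\Omega$. Then $\zeta=\partial\zeta_0/\partial\xi_d$ has integral zero, and $|\hat\zeta|$ is bounded away from zero on $\Omega$.

Let $\rho_0$ be the standard normal density. With independent uniform signs $\sigma_{l,j}$ put

$$\rho_\sigma(\xi)=\rho_0(\xi)+\kappa_0\sum_{l\ge1}l^{-2}\sum_{j\in\{0,\dots,2^l-1\}^d}\sigma_{l,j}\,\zeta(2^l\xi-j).$$

The summands of each level $l$ have disjoint supports in $B$. For small $\kappa_0>0$, every $\rho_\sigma$ is therefore a positive continuous probability density that equals $\rho_0$ outside $B$. Write $G^\sigma$ for the function $G_\mu$ with $\mu=\rho_\sigma\,d\xi|_B$.

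Fix $l$ and put $R=2^l$, $N=R^d$. Suppose that $\sigma$ and $\tilde\sigma$ agree outside level $l$ and differ in at least $N/4$ places. The difference $\mu$ of the two measures satisfies

$$\hat\mu(R\omega)=\kappa_0l^{-2}R^{-d}\,\hat\zeta(\omega)\sum_j(\sigma_{l,j}-\tilde\sigma_{l,j})e^{\mathrm i\langle j,\omega\rangle}.$$

Parseval's identity on $\Omega$ gives $\int_{R\Omega}|\hat\mu|^2\ge\kappa_1l^{-4}$. By (14) this integral is at most $CR^{d+3}\|G_\mu\|_X^2$. Hence

$$\|G^\sigma-G^{\tilde\sigma}\|_X>4\varepsilon_l,\qquad\text{where }\varepsilon_l=\kappa_2\,l^{-2}N^{-\frac12-\frac3{2d}},$$

with constants $\kappa_1,\kappa_2>0$ independent of $l$.

Now condition on the signs outside level $l$. All sign patterns for which $G^\sigma$ lies in a given ball of radius $2\varepsilon_l$ are within Hamming distance $N/4$ of any one of them. By Hoeffding's inequality, $G^\sigma$ lies in that ball with probability at most $e^{-N/8}$.

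Let $\mathcal M_l$ be the set of nonnegative measures on $B$ with mass at most one and at most $n_l=\lfloor N/l^2\rfloor$ atoms. For point masses at $\xi,\tilde\xi\in B$ we have

$$\|G_{\delta_\xi}\|_X\le C,\qquad\|G_{\delta_\xi}-G_{\delta_{\tilde\xi}}\|_X\le C\|\xi-\tilde\xi\|^{1/2}.$$

Round the atoms to a grid of mesh $\varepsilon_l^2/C$ and the weights to multiples of $\varepsilon_l/(CN)$, with $C$ large. This shows that $\{G_\nu:\nu\in\mathcal M_l\}$ is covered by at most $e^{Cln_l}\le e^{CN/l}$ balls of radius $\varepsilon_l$. So $G^\sigma$ is within $\varepsilon_l$ of this set with probability at most $e^{CN/l-N/8}$.

These probabilities are summable over $l$. By the Borel–Cantelli lemma there is a $\sigma$ such that, for all large $l$,

$$\|G^\sigma-G_\nu\|_X\ge\varepsilon_l\qquad\text{for all }\nu\in\mathcal M_l.$$

Let $P$ have density $\rho_\sigma$. For large $n$ take the least $l$ with $n_l\ge n$. Then $l\le C\log n$ and $N\le Cnl^2$. Since $\alpha_k=\frac12+\frac3{2d}\le1$, we get $\varepsilon_l\ge\kappa n^{-\alpha_k}(\log n)^{-4}$. In view of (12), this proves (b) for large $n$. An $n$-point rule is also an $n'$-point rule for $n'\ge n$, so the remaining $n$ are covered by decreasing $\kappa$. □

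Theorems 2 and 3 together give the classification announced in the introduction.

**Corollary 1.** *Consider all models that satisfy (A1)–(A4) and have price dimension at most $k$, together with all distributions having moments of all orders. The supremum of the numbers $\alpha$ such that every such pair admits $n$-point rules with $e(P,Q)=O(n^{-\alpha})$ is $\alpha_k$. If only normal distributions are admitted, the supremum lies in $[\alpha_k,\beta_k]$. In both cases it equals 1 if and only if $k\le2$.*

*Remark 2.* Low effective dimension does not remove the obstruction. Let $P$ be standard normal, and add to the model an integer variable that is fixed to 1 and has cost $T\xi_1$. This changes only the function $g$ in (11), so Theorem 3(a) holds with the same constant. The variances of the original integrands are bounded on $X$. Given $\varepsilon>0$, for large $T$ the ANOVA term in $\xi_1$ therefore carries at least a fraction $1-\varepsilon$ of the variance of every $f(x,\cdot)$. All integrands then have effective dimension $d_S(\varepsilon)=1$ in the sense of [11].

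## 7 Application to electricity optimization

In the model of [11, Section 6] a company schedules its own units over $T$ periods. It then covers a random load by purchases at markets with random prices and on/off decisions, and by contracts at fixed positive prices. Contract deliveries have no upper bound, which gives (A3). Market purchases are bounded and contract deliveries are bounded below, which gives (A4). Condition (A2) follows from the capacity limits, and (A1) holds for rational data.

The load enters only $h$, and the costs of the on/off decisions enter only $q_2$. The price dimension is thus determined by the price process alone. Suppose that the prices are deterministic, or are affine in two random factors such as level and slope. If load and prices have moments of all orders, Theorem 2 gives the rate $O(n^{-1+\delta})$ for every horizon $T$ and every dependence between them.

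For the ARMA prices used in [11], estimate (7) with $k=2$ gives

$$\big(\mathbb E\,e(P,Q_n)^2\big)^{1/2}\le C\big(n^{-1+\delta}+\tau_2\sqrt{\log n/n}\big).$$

Here the remainder has an explicit rate, and $\tau_2$ is computed from the eigenvalues of the price covariance matrix. Taking $k=T$ shows that the same rule also has error $O(n^{-\alpha_T+\delta})$. Theorem 3 concerns a different model and does not exclude faster rates for this one.

## 8 Conclusions

Under (A1)–(A4) and finite moments of all orders, a reduction from $N$ MC scenarios to $N^{1/2+o(1)}$ scenarios of the same uniform accuracy is always possible with at most two price factors. With three or more it can fail, even for normal data.

These results concern the number of scenarios. The rule of Section 5 depends on the model, its constants can grow very rapidly with the size of the second stage, and we make no claim about its practical running time. The upper bounds are not asserted for lattice rules or Sobol' points. For normal distributions and $k\ge3$, the exact exponent within $[\alpha_k,\beta_k]$ remains open.
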